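# The Optimal Concentration Bound for Uniform Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm generalizes uniformly at rate $\beta$ if its expected generalization gap is at most $\beta$ for every distribution and every $[0,1]$-valued loss. Alabdulmohsin (2016) asserted that, on $m$ examples, the gap of such an algorithm exceeds $t$ with probability $O((\beta+m^{-1/2})/t)$. We show that this bound is false, whatever its constants, and we determine the best bound that is true. For every even $p$, the $p$-th moment of the gap is at most $5^p\max\{\beta,(p/m)^{p/2}\}$. The resulting confidence interval is optimal up to a universal factor for all sample sizes, all rates, and all failure probabilities $\delta\le 1/4$. Its width is of order $\sqrt{\beta/\delta}$ when $2/m\le\beta\le\delta$, and it reduces to Hoeffding's rate as $\beta\to0$. At any fixed accuracy, the earlier $m^{-1/2}$ term is replaced by one that decays faster than every power of $m$. The same characterization holds for the worst-case Shannon information between the hypothesis and one example.

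## 1 Introduction

A bound on the expected difference between training and test performance leaves open what happens in a single run, because large errors of opposite signs may cancel. This paper determines how much cancellation is possible when the expectation is small for all distributions and all losses.

Suppose that an algorithm $\mathcal L$ receives a sample $S_m=(Z_1,\dots,Z_m)$ drawn i.i.d. from $P$ and returns a hypothesis $H$. Given a loss $L(z;h)\in[0,1]$, its *generalization gap* is
$$G=R_{emp}(H;S_m)-R_{true}(H)=\frac1m\sum_{i=1}^mL(Z_i;H)-\int L(z;H)\,dP(z).$$

**Definition 1 (Uniform Generalization; Alabdulmohsin, 2015).** At sample size $m$, let $\beta(\mathcal L)$ be the supremum of $|\mathbb EG|$ over all distributions and all losses. The algorithm generalizes uniformly if $\beta(\mathcal L)\to0$ as $m\to\infty$.

**Definition 2 (Generalization in Probability).** The algorithm generalizes in probability if $\Pr\{|G|\ge t\}\to0$ for every $t>0$.

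The main theorem of Alabdulmohsin (2016, Theorem 4) states that the first property implies the second, through the inequalities
$$\Pr\{|G|\ge t\}\le\frac5{2t}\Big[\mathcal J_P+\sqrt{\tfrac{\log9}{25m}}\Big]\le\frac5{2t}\Big[\beta(\mathcal L)+\sqrt{\tfrac{\log9}{25m}}\Big].\tag{1}$$
Here $\mathcal J_P$ measures, in total variation, the dependence between $H$ and one training example under $P$. See also Alabdulmohsin (2017, 2020).

An example of Harutyunyan et al. (2022) has $\mathcal J_P=0$ and a gap of constant size, so it contradicts the first inequality in (1). That example concerns a single distribution. It does not decide whether the bound in terms of $\beta(\mathcal L)$ holds, or whether uniform generalization implies concentration at all.

We settle both questions. The bound in terms of $\beta(\mathcal L)$ is false too, so it cannot be improved by lowering its right-hand side everywhere. Concentration nevertheless holds. Define
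$$\Psi(m,\beta,\delta)=\min\Big\{1,\ \min_{p=2,4,6,\dots}\delta^{-1/p}\max\big\{\beta^{1/p},\sqrt{p/m}\big\}\Big\}.\tag{2}$$
Every algorithm with $\beta(\mathcal L)\le\beta$ satisfies $|G|\le5\Psi$ with probability at least $1-\delta$ (Theorem 2). For every $m$, $\beta$ and $\delta\le1/4$, this statement fails with $\Psi/300$ in place of $5\Psi$ (Theorem 3).

Sections 2–4 give the notation and background. Section 5 presents the counterexample, the concentration bound, its implications, and its tightness, in that order. The proofs are in the appendices.

## 2 Terminology and Notation

The observation space $\mathcal Z$ and the hypothesis space $\mathcal H$ are standard Borel spaces. At each sample size, a learning algorithm is a Markov kernel from $\mathcal Z^m$ to $\mathcal H$. It need not be symmetric in the examples. A loss is a measurable map $L:\mathcal Z\times\mathcal H\to[0,1]$. Losses chosen from $H$ with additional independent randomness are covered by appending that randomness to $H$.

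We write $Z_{trn}$ for the training example at a uniformly random position. The *variational information* $\mathcal J(X;Y)$ is the total variation distance between the law of $(X,Y)$ and the product of its marginals. Shannon mutual information is denoted by $I(X;Y)$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

## 3 Related Work

Russo and Zou (2016) and Xu and Raginsky (2017) bound the expected gap using the information between $H$ and the entire sample. Moment and tail bounds using such whole-sample quantities are given by Esposito et al. (2020), Aminian et al. (2021), and Liu et al. (2026), among others. Those quantities are not controlled by $\beta(\mathcal L)$. For instance, releasing one example has $\beta(\mathcal L)\le1/m$ but can have infinite mutual information. Sharp tail bounds have recently been obtained for uniform stability (Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026). That is a different assumption, imposed on one loss and all neighboring samples.

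Bu et al. (2020) bound the expected gap using the individual terms $I(H;Z_i)$. The closest work to ours is that of Harutyunyan et al. (2022). They show that these terms, evaluated at the true distribution, cannot control $\mathbb EG^2$. They obtain second-moment bounds from information about *pairs* of examples, or from information conditioned on a whole supersample. Ligett and Shenfeld (2019) derive high-probability guarantees from a stability notion close to $\mathcal J_P$, for mechanisms whose answers are also accurate on the sample. Our upper bound assumes only single-example information, measured under distributions near $P$.

Our proofs borrow several ideas. Randomizing the distribution and correlating the output with the sample is the fingerprinting method (Bun et al., 2014; Dwork et al., 2015), which Nissim et al. (2018) applied to post hoc generalization. Drawing the sample from a larger random one is familiar from Steinke and Zakynthinou (2020). In the lower bounds, the device of ignoring samples with duplicates comes from Harutyunyan et al. (2022).

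The terms $(p/m)^{p/2}$ are those of tail bounds under limited independence (Bellare and Rompel, 1994). Derksen et al. (2024) construct symmetric distributions on the cube with small Fourier coefficients and heavy tails. Our Lemma 2 is a statement of that kind, which we prove directly in the form required here.

## 4 Uniform Generalization

### 4.1 Previous Results

Let $\mathcal J_Q$ denote $\mathcal J(Z_{trn};H)$ when the sample is drawn i.i.d. from $Q$. We use the following characterization, due to Alabdulmohsin (2015).

**Fact 1.** Under any distribution $Q$, we have $\sup_L|\mathbb EG|=\mathcal J_Q$. Hence $\beta(\mathcal L)=\sup_Q\mathcal J_Q$. Moreover, for every measurable $\psi:\mathcal H\to[-M,M]$,
$$\mathbb E[\psi(H)\,G]\le M\mathcal J_Q.\tag{3}$$

Indeed, $\mathbb EG$ is the difference between the integrals of $L$ under the law of $(Z_{trn},H)$ and under the product of its marginals. For (3), use the loss $(\psi L+\max\{-\psi,0\})/M$. In the notation of Alabdulmohsin (2016), $\beta(\mathcal L)=1-\mathbb S(\mathcal L)$.

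### 4.2 Stability under Resampling

The upper bound requires less than the supremum over all $Q$.

**Definition 3 (Resampled Information).** Let $W_1,\dots,W_n$ be i.i.d. from $P$, and let $Q_W$ be their empirical distribution. Set
$$\beta_n(P)=\mathbb E_W\,\mathcal J_{Q_W}\le\beta(\mathcal L).$$

This quantity provides a valid distribution-dependent substitute for $\mathcal J_P$ in (1).

## 5 From Expectation to Probability

### 5.1 Failure of the Linear Bound

**Proposition 1.** There are an algorithm on $\mathcal Z=[0,1)$ and a binary loss such that $\beta(\mathcal L)\le m^{-1/2}$ for every $m$, while, under the uniform distribution,
$$m^{1/4}|G|\to\tfrac14\quad\text{in probability.}$$

At $t=m^{-1/4}/5$, the left side of (1) therefore tends to one, while its right side is $O(m^{-1/4})$.

The algorithm outputs a random sign function whose values on the sample have a small common bias $\theta$, in a hidden direction. To exploit this bias in expectation, a loss must guess the direction. Because the algorithm ignores samples with collisions, under any distribution the guess gains only an advantage of order $\theta$. Thus a gap of order $\theta$ costs only order $\theta^2$ in $\beta(\mathcal L)$.

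The error in the derivation of (1) lies in the proof of Theorem 3 of Alabdulmohsin (2016). An estimate is established there for $H$ independent of the sample and is then applied to a general $H$. Conditional on a general $H$, the sample need not be i.i.d.

### 5.2 The Concentration Bound

We would like to use (3) with a weight $\psi$ that has the sign of $G$. The weight may not depend on the sample, but it may depend on the distribution. We therefore draw the sample from a random population of $n$ points and let $\psi$ depend on the average loss over that population.

When $n$ is of order $m^2$, two things happen together. With constant probability no point is drawn twice, and the algorithm then sees an ordinary i.i.d. sample. Also, the sample contributes $mG$ to the centered total loss of the population, while the unused points contribute independent noise of order $\sqrt n\asymp m$. A bounded weight can undo the effect of this noise in expectation. This produces a weight that behaves like $G^{p-1}$, and so gives control of $\mathbb EG^p$.

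**Theorem 1 (Moments).** For every algorithm, distribution $P$, loss, and even integer $p\ge2$, with $n=\lceil m^2/p\rceil$,
$$\|G\|_p\le5\max\Big\{\beta_n(P)^{1/p},\ \sqrt{p/m}\Big\}.$$
In particular, $\mathbb EG^2\le25\max\{\beta(\mathcal L),2/m\}$.

**Theorem 2 (Concentration).** Suppose that $\beta(\mathcal L)\le\beta$. For every distribution, loss, $t>0$ and $\delta\in(0,1)$,
$$\Pr\{|G|\ge t\}\le\min_{p=2,4,\dots}\Big(\frac5t\Big)^p\max\Big\{\beta,\Big(\frac pm\Big)^{p/2}\Big\}$$
and
$$\Pr\{|G|>5\Psi(m,\beta,\delta)\}\le\delta.$$
Consequently, uniform generalization implies generalization in probability.

### 5.3 Implications

#### 5.3.1 Comparison with the Earlier Bound

For fixed $t>0$ and any fixed $A>0$, Theorem 2 gives
$$\Pr\{|G|\ge t\}=O(\beta+m^{-A}),$$
whereas (1) asserts $O(\beta+m^{-1/2})$.

If $\beta\ge2/m$, then $\Psi=\min\{1,\sqrt{\beta/\delta}\}$. The deviation asserted by (1) is of order $(\beta+m^{-1/2})/\delta$. Consider the nontrivial range $\beta/\delta\to0$, with $\delta\le1/4$. When $m\beta\delta\to0$, our deviation is smaller by an unbounded factor. When $m\beta\delta\to\infty$, Theorem 3 below shows that (1) is false.

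Smaller values of $\beta$ bring in higher moments. If $\beta\le(p/m)^{p/2}$ for $p=2\lceil\log(1/\delta)\rceil$, then $\Psi\le\sqrt{ep/m}$. This is the order of Hoeffding's bound for a hypothesis chosen without seeing the data.

#### 5.3.2 Robustness

Proposition 1 also refutes the linear robustness bound of Alabdulmohsin (2016, Theorem 3). Let $K$ be the sign of $G$. By (3), $\mathcal J(Z_{trn};(H,K))\ge\mathbb E|G|$, so one additional bit raises the information from at most $m^{-1/2}$ to at least $(1/4-o(1))m^{-1/4}$. The qualitative conclusion of that theorem remains true.

**Corollary 1.** Let $K$ take at most $\kappa$ values and depend arbitrarily on $(S_m,H)$. For every even $p\ge2$,
$$\mathcal J(Z_{trn};(H,K))\le5\kappa^{1/p}\max\big\{\beta(\mathcal L)^{1/p},\sqrt{p/m}\big\}.$$

Robust generalization (Cummings et al., 2016) requires $\Pr\{|G|>\epsilon\}\le\delta$ for all distributions and all binary losses computed from $H$. It implies $\beta(\mathcal L)\le\epsilon+\delta$. Theorem 2 supplies the converse with $\epsilon=5\Psi$. This proves the equivalence asserted by Alabdulmohsin (2016, Corollary 2), with corrected parameters.

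#### 5.3.3 Shannon Information

Let $\iota(\mathcal L)=\sup_Q\frac1m\sum_iI(H;Z_i)$, where the sample is i.i.d. from $Q$.

**Corollary 2.** Theorem 2 holds with $\beta=\sqrt{\iota(\mathcal L)/2}$. In particular,
$$\mathbb EG^2\le25\max\big\{\sqrt{\iota(\mathcal L)/2},\ 2/m\big\}.$$

Thus the obstruction found by Harutyunyan et al. (2022) disappears when individual-sample information is small under all distributions.

### 5.4 Tightness Results

**Theorem 3 (Optimality).** Let $m\ge1$, $\beta\in[0,1]$ and $\delta\in(0,1/4]$. There are an algorithm on $[0,1)$ with a finite hypothesis space and a binary loss such that $\beta(\mathcal L)\le\beta$, $\iota(\mathcal L)\le\beta^2$, and, under the uniform distribution,
$$\Pr\big\{|G|>\Psi(m,\beta,\delta)/300\big\}>\delta.$$

The deviations in Theorem 2 and Corollary 2 are therefore optimal up to universal factors. The even exponents and the quadratic population size in Theorem 1 are necessary as well.

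**Proposition 2.**

(a) If $p>0$ is not an even integer, there is no constant $C_p$ for which $\mathbb E|G|^p\le C_p(\beta(\mathcal L)+m^{-p/2})$ always holds.

(b) There are an algorithm, a loss and a distribution $P$ for which $|G|\to1/4$ in probability, although $\mathcal J_P\to0$, and $\beta_n(P)\to0$ whenever $n/m^2\to0$ or $n/m^2\to\infty$.

## 6 Conclusions

Uniform generalization implies concentration, and (2) gives the optimal rate up to a universal constant. The quantity $\beta(\mathcal L)$ bounds the even moments of the gap, up to sampling error, but it does not bound the first absolute moment in the same way. For this reason the typical gap can be of order $\sqrt{\beta(\mathcal L)}$. Concentration follows from stability under resampled versions of the true distribution, at the population size where repeated examples begin to appear.

## Appendix A: Proof of Theorem 1

Put $u=\sqrt{p/m}$ and $b=\beta_n(P)$. Since $|G|\le1$, we may assume $u<1/5$. Then $n>25m$, and
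$$\rho:=\frac mn\le u^2\le\frac1{25},\qquad\frac1m\le\frac{u^2}2.$$
Let $f_h(z)=L(z;h)-\int L(\cdot\,;h)\,dP$. This function has mean zero under $P$, and it satisfies $|f_h|\le1$ and $|f_h(z)-f_h(z')|\le1$. Its variance is at most $1/4$.

**Step 1: An auxiliary experiment.** Draw $W_1,\dots,W_n$ i.i.d. from $P$. Independently, draw indices $J_1,\dots,J_m$ i.i.d. uniformly from $[n]$. Run the algorithm on $(W_{J_1},\dots,W_{J_m})$ to obtain $H$, and set
$$T=\frac1m\sum_{i=1}^mf_H(W_{J_i}).$$
In Steps 1–4, all expectations refer to this experiment.

Let $N=m-|\{J_1,\dots,J_m\}|$ count the repetitions. Given the earlier indices, $J_i$ is a repetition with probability at most $(i-1)/n$. Hence
$$\mathbb Ee^N\le\exp\Big(\frac{(e-1)m^2}{2n}\Big)\le e^p.$$
Since $x^p\le(p/e)^pe^x$ for $x\ge0$, we obtain
$$\|N\|_p\le p.\tag{4}$$
The inequality $\log(1-x)\ge-x/(1-x)$ gives
$$\Pr\{N=0\}=\prod_{i=1}^{m-1}\Big(1-\frac in\Big)\ge\exp\Big(-\frac{m^2}{2n(1-\rho)}\Big)\ge e^{-25p/48}\ge1.7^{-p}.\tag{5}$$

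**Step 2: The weight.** Expand
$$\Phi(x):=\sin^{p-1}x=\sum_{\omega\in\mathbb Z,\,|\omega|<p}c_\omega e^{\mathrm i\omega x}.$$
By the binomial theorem, $\sum_\omega|c_\omega|=1$. Let $\chi_h(\omega)=\int e^{\mathrm i\omega f_h/m}\,dP$. For $|\omega|<p$,
$$|\chi_h(\omega)|\ge\int\cos(\omega f_h/m)\,dP\ge1-\frac{p^2}{8m^2}.$$
Define
$$\phi_h(x)=\sum_\omega c_\omega\,\chi_h(\omega)^{-(n-m-1)}e^{\mathrm i\omega x}.$$
The terms at $\omega$ and $-\omega$ are conjugate, so $\phi_h$ is real. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$ and $n-m-1\le m^2/p$, we get $|\phi_h|\le e^{p/4}$.

By construction, if $h$ and $x$ are fixed and the $Z'_j$ are i.i.d. from $P$, then
$$\mathbb E\,\phi_h\Big(x+\frac1m\sum_{j=1}^{n-m-1}f_h(Z_j')\Big)=\Phi(x).\tag{6}$$

Conditional on $W$, the training sample is i.i.d. from $Q_W$, and its gap relative to $Q_W$ is $T-\frac1n\sum_jf_H(W_j)$. Apply (3) under $Q_W$ to the weight
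$$\psi_W(h)=\phi_h\Big(\frac1m\sum_{j=1}^nf_h(W_j)\Big).$$
Averaging over $W$ yields
$$\mathbb E\Big[\psi_W(H)\Big(T-\frac1n\sum_{j=1}^nf_H(W_j)\Big)\Big]\le e^{p/4}b.\tag{7}$$

**Step 3: Integrating out the unused points.** Form a set $A\subset[n]$ of size $m$ by adding the $N$ smallest unused indices to $\{J_1,\dots,J_m\}$. Put $X=\frac1m\sum_{j\in A}f_H(W_j)$. Then $|X|\le1$ and $|X-T|\le N/m$.

Condition on the indices $J_i$, on $(W_j)_{j\in A}$, and on $H$. The points outside $A$ remain i.i.d. from $P$. Their values under $f_H$, denoted $V_1,\dots,V_{n-m}$, are therefore conditionally i.i.d. with mean zero. We have
$$\psi_W(H)=\phi_H\Big(X+\frac1m\sum_lV_l\Big),\qquad\frac1n\sum_jf_H(W_j)=\rho X+\frac1n\sum_lV_l.$$
The weight is symmetric in the $V_l$. We may thus replace $\frac1n\sum_lV_l$ by $(1-\rho)V_1$ in the second factor of (7). Now integrate out $V_2,\dots,V_{n-m}$ using (6). With $Y=X+V_1/m$, the result is
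$$\mathbb E\big[\Phi(Y)\big(T-\rho X-(1-\rho)V_1\big)\big]\le e^{p/4}b.\tag{8}$$

**Step 4: Solving for the moment.** Let $a=\|\sin Y\|_p$. We estimate three parts of (8).

First, $|Y|\le2<\pi$ and $p-1$ is odd. Hence $Y\Phi(Y)\ge|\sin Y|^p$, so $\mathbb E[Y\Phi(Y)]\ge a^p$.

Second, $|T-\rho X-Y|\le(N+1)/m+\rho$. By (4) and Hölder's inequality,
$$\big|\mathbb E[\Phi(Y)(T-\rho X-Y)]\big|\le\tfrac52u^2a^{p-1}.$$

Third, $\mathbb E[\Phi(X)V_1]=0$. Between $X$ and $Y$ we have $|\Phi'|\le p(|\sin Y|+1/m)^{p-2}$. Therefore
$$\big|\mathbb E[\Phi(Y)V_1]\big|=\big|\mathbb E[(\Phi(Y)-\Phi(X))V_1]\big|\le u^2(a+1/m)^{p-2}.$$

Substituting these estimates into (8) gives
$$a^p\le e^{p/4}b+\tfrac52u^2a^{p-1}+u^2(a+1/m)^{p-2}.$$
Suppose that $a>2u$. The second term on the right is then at most $\frac54ua^p\le a^p/4$. The third is at most
$$\tfrac14a^pe^{p/(am)}\le\tfrac14a^pe^{u/2}\le0.28\,a^p.$$
Thus $0.47a^p\le e^{p/4}b$, which implies $a\le0.47^{-1/2}e^{1/4}b^{1/p}\le2b^{1/p}$. In every case,
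$$a\le2\max\{u,b^{1/p}\}.\tag{9}$$

**Step 5: Returning to the original experiment.** Conditional on $N=0$, the training sample has law $P^m$, and $X=T$ has the law of the original gap $G$. Since $|X|\le1$,
$$|X|\le\frac{|\sin X|}{\sin1}\le1.2\big(|\sin Y|+1/m\big).$$
Take the $p$-norm conditional on $N=0$. By (5), (9), and $1/m\le u/10$,
$$\|G\|_p\le1.2\,(1.7a+1/m)\le4.2\max\{u,b^{1/p}\}.\qquad\blacksquare$$

## Appendix B: Proofs of Theorem 2 and the Corollaries

*Theorem 2.* Apply Markov's inequality to $|G|^p$, and use Theorem 1 with $\beta_n(P)\le\beta$. This gives the first bound. The second is trivial if $\Psi=1$. Otherwise, choose a minimizing $p$ in (2), for which $\mathbb E|G|^p\le\delta(5\Psi)^p$, and apply Markov's inequality again. $\blacksquare$

*Corollary 1.* Given a loss $L(z;h,k)$, let $G_k$ be its gap when $k$ is held fixed. Then
$$|\mathbb EG_K|\le\Big(\sum_k\mathbb E|G_k|^p\Big)^{1/p}.$$
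Theorem 1 bounds each summand. Take the supremum over losses and use Fact 1. $\blacksquare$

*Corollary 2.* By convexity of total variation, Pinsker's inequality and Jensen's inequality,
$$\mathcal J_Q\le\frac1m\sum_i\mathcal J(Z_i;H)\le\sqrt{\iota(\mathcal L)/2}.\qquad\blacksquare$$

## Appendix C: The Planting Algorithm

All our lower bounds use one construction. Let $\mu$ be an exchangeable distribution on $\{-1,1\}^m$, and write
$$a_r=\mathbb E_\mu[x_1\cdots x_r],\qquad\alpha(\mu)=\tfrac32\max_{1\le r\le m}2^{r/2}|a_r|,\qquad\bar x=\frac1m\sum_ix_i.$$

Divide $[0,1)$ into $D\ge m^2$ equal cells. A hypothesis is a sign function that is constant on each cell, and the loss is $L(z;h)=(1+h(z))/2$. Call a sample *separated* if its points lie in distinct cells.

On a separated sample, the algorithm draws $x\sim\mu$ and gives the cell of $Z_i$ the sign $x_i$. All other cells receive independent uniform signs. On a sample that is not separated, every cell receives an independent uniform sign.

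**Lemma 1.** Let $Q$ be any distribution on $[0,1)$, and let $c(Q)$ be the probability that two independent draws from $Q$ share a cell. Write $\alpha=\alpha(\mu)$.

(a) Under $Q$, we have $\mathcal J_Q\le\alpha$ and $I(H;Z_i)\le\alpha^2$ for every $i$.

(b) If $a_1=0$, then $\mathcal J_Q\le\alpha m\sqrt{2c(Q)}$.

(c) $\mathcal J_Q\le2Q^m\{S_m\text{ is separated}\}$.

(d) Under the uniform distribution, $G$ can be coupled with $x\sim\mu$ so that, for all $\eta>0$,
$$\Pr\{|2G-\bar x|>\eta\}\le\frac{m^2}D+\frac2{D\eta^2}.$$

*Proof.* Let $U$ be the uniform distribution on hypotheses. Norms in this proof are taken under $U$. Let $C(S)$ be the set of cells occupied by a sample $S$. The density of $H$ given $S$, relative to $U$, is
$$k_S(h)=1+\mathbb I\{S\text{ separated}\}\sum_{\emptyset\ne B\subseteq C(S)}a_{|B|}\prod_{c\in B}h(c).$$
The algorithm is symmetric, so we may use $Z_1$ in place of $Z_{trn}$ or $Z_i$. Let $k_z$ be the density of $H$ given $Z_1=z$. Comparing both this law and the marginal law of $H$ with $U$ gives
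$$\mathcal J_Q\le\mathbb E_z\|k_z-1\|_1,\qquad I(H;Z_1)\le\mathbb E_z\int k_z\log k_z\,dU\le\mathbb E_z\|k_z-1\|_2^2.\tag{10}$$

Let $S=(z,Z_2,\dots,Z_m)$ and $S'=(z,Z_2',\dots,Z_m')$, where the $2m-2$ random points are i.i.d. from $Q$. The products $\prod_{c\in B}h(c)$ are orthonormal, so
$$\|k_z-1\|_2^2=\mathbb E\Big[\mathbb I\{S,S'\text{ both separated}\}\sum_{\emptyset\ne B\subseteq C(S)\cap C(S')}a_{|B|}^2\Big].\tag{11}$$

Condition on the multiset of cells of the $2m-2$ random points. If some cell occurs at least three times, the indicator vanishes. Otherwise, let $d$ be the number of cells that occur twice. For both samples to be separated, each of these $d$ pairs must be split between $S$ and $S'$. By exchangeability, the conditional probability that all pairs are split is
$$\prod_{i=0}^{d-1}\frac{m-1-i}{2(m-1-i)-1}\le\Big(\frac23\Big)^{d-1}.$$
The inequality holds because $l/(2l-1)\le2/3$ for $l\ge2$, and at most one factor has $l=1$.

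When both samples are separated, $|C(S)\cap C(S')|=d+1$. Since $a_r^2\le(2\alpha/3)^22^{-r}$, the sum in (11) is then at most $(2\alpha/3)^2(3/2)^{d+1}$. Multiplying the two bounds shows that the conditional expectation in (11) is at most $\alpha^2$. Together with (10), this proves (a).

If $a_1=0$, the case $d=0$ contributes nothing. The probability that two of the $2m-2$ points share a cell is at most $2m^2c(Q)$. Hence (11) is at most $2\alpha^2m^2c(Q)$, which proves (b).

Part (c) follows from (10) and $\|k_S-1\|_1\le2\,\mathbb I\{S\text{ separated}\}$.

For (d), draw $x$ whether or not it is used. The sample fails to be separated with probability at most $m^2/D$. On a separated sample, $2G=\bar x-\bar H$, where $\bar H$ is the average of all $D$ signs. Conditional on such a sample and on $x$,
$$\mathbb E\bar H^2\le\frac{m^2}{D^2}+\frac1D\le\frac2D.$$
Markov's inequality completes the proof. $\blacksquare$

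For $0<\theta\le1/2$, define a distribution $\nu_\theta$ as follows. Draw a uniform sign $\sigma$, and then draw independent signs $x_i$ with mean $\sigma\theta$. Its coefficients are $a_r=\theta^r$ for even $r$ and $a_r=0$ for odd $r$. Consequently,
$$\alpha(\nu_\theta)\le3\theta^2,\qquad\mathbb E(\bar x-\sigma\theta)^2\le1/m.\tag{12}$$

## Appendix D: Proof of Proposition 1

At sample size $m$, use the planting algorithm with $\mu=\nu_\theta$, $\theta=\frac12m^{-1/4}$ and $D=m^4$. Lemma 1(a) and (12) give $\beta(\mathcal L)\le\frac34m^{-1/2}$.

By Lemma 1(d), $|2G-\bar x|\le1/m$ with probability at least $1-3/m^2$. By (12), $m^{1/4}|\bar x|\to1/2$ in probability. Hence $m^{1/4}|G|\to1/4$ in probability. $\blacksquare$

## Appendix E: Proof of Theorem 3

Write $\Psi=\Psi(m,\beta,\delta)$, which lies in $(0,1]$.

**Lemma 2.** For $\delta\le1/4$, there is an exchangeable $\mu$ with $\alpha(\mu)\le\beta$ and $\mu\{|\bar x|\ge\Psi/128\}>\delta$.

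The theorem follows by planting this $\mu$. Lemma 1(a) gives both information bounds. Since $1/256>1/300$, Lemma 1(d) gives $\Pr\{|G|>\Psi/300\}>\delta$ once $D$ is large enough.

*Proof of Lemma 2.* Put $\theta=\Psi/8$ and $\lambda=m\theta^2$. Let $k$ be the least nonnegative integer with $\delta\Psi^{2k+2}\le\beta$, and let $k=\infty$ if there is none.

By (2), $\delta\Psi^{2l}\le\max\{\beta,(2l/m)^l\}$ for every integer $l\ge1$. For $l\le k$, the left side exceeds $\beta$. Therefore
$$\delta\le\Big(\frac{2l}{m\Psi^2}\Big)^l=\Big(\frac l{32\lambda}\Big)^l\qquad(1\le l\le k).\tag{13}$$

Let $\mu_0$ be the uniform distribution on $\{-1,1\}^m$, so that $\alpha(\mu_0)=0$. For real $s$, and $w\in\mathbb C$ with $w^2=s$, define the real function
$$g_s(x)=\sum_{B\subseteq[m],\ |B|\text{ even}}s^{|B|/2}\prod_{i\in B}x_i=\frac12\prod_i(1+wx_i)+\frac12\prod_i(1-wx_i).$$
Then $g_{\theta^2}$ is the density of $\nu_\theta$ relative to $\mu_0$. For $s\le0$, the number $w$ is purely imaginary, and so
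$$|g_{-j/m}|\le(1+j/m)^{m/2}\le e^{j/2}\qquad(j\ge0).\tag{14}$$
Finally, let $E=\{|\bar x|\ge\theta/2\}$. If $\lambda\ge16$, then (12) and Chebyshev's inequality give $\nu_\theta(E)\ge1-4/\lambda\ge3/4$.

**Case 1: $\lambda<16$.** Take $\mu=\mu_0$. The variable $m\bar x^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality,
$$\mu_0\Big\{|\bar x|\ge\frac1{4\sqrt m}\Big\}\ge\frac13\Big(\frac{15}{16}\Big)^2>\frac14.$$
This suffices because $1/(4\sqrt m)>\theta/16=\Psi/128$.

**Case 2: $\lambda\ge16$ and $k>\lambda$.** Again take $\mu=\mu_0$. The integer $l=\lceil\lambda\rceil$ satisfies $l\le k$ and $l\le2\lambda$, so (13) gives $\delta\le16^{-l}$. By orthonormality, $\int g_{\theta^2}^2\,d\mu_0\le(1+\theta^2)^m\le e^\lambda$. The Cauchy–Schwarz inequality now gives
$$\mu_0(E)\ge\nu_\theta(E)^2e^{-\lambda}\ge\tfrac9{16}e^{-l}>16^{-l}\ge\delta.$$

**Case 3: $\lambda\ge16$ and $k\le\lambda$.** We place mass $2\delta$ on $\nu_\theta$ and cancel its low-order correlations by interpolation. The Lagrange weights for evaluation at $\theta^2$ from the nodes $0,-1/m,\dots,-k/m$ are
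$$\ell_j=\prod_{0\le i\le k,\ i\ne j}\frac{\lambda+i}{i-j}.$$
They satisfy $\sum_j\ell_j=1$ and $|\ell_j|\le(2\lambda)^k/(j!\,(k-j)!)$. Define
$$g=1+2\delta\Big(g_{\theta^2}-\sum_{j=0}^k\ell_j\,g_{-j/m}\Big).$$
This function is symmetric and has mean one under $\mu_0$.

We first check positivity. For $k\ge1$, use (14), then $k!\ge(k/e)^k$, and then (13):
$$2\delta\Big|\sum_j\ell_jg_{-j/m}\Big|\le2\delta\,\frac{(2\lambda)^k(1+\sqrt e)^k}{k!}\le2\delta\Big(\frac{15\lambda}k\Big)^k\le2\Big(\frac{15}{32}\Big)^k\le1.$$
For $k=0$, the left side equals $2\delta\le1$. Thus $g\ge2\delta g_{\theta^2}\ge0$. It follows that $g$ is the density of an exchangeable distribution $\mu$, and
$$\mu(E)\ge2\delta\,\nu_\theta(E)>\delta.$$

It remains to bound $\alpha(\mu)$. The odd coefficients of $\mu$ vanish, and for $1\le l\le m/2$,
$$a_{2l}=2\delta\Big(\theta^{2l}-\sum_j\ell_j(-j/m)^l\Big).$$
The bracket is the interpolation error for the polynomial $s\mapsto s^l$, so it vanishes when $l\le k$. When $l\ge k+1$, the Lagrange remainder formula shows that it equals
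$$\binom l{k+1}\xi^{\,l-k-1}\prod_{j=0}^k\Big(\theta^2+\frac jm\Big)$$
for some $\xi\in[-k/m,\theta^2]$. Since $k/m\le\theta^2$,
$$|a_{2l}|\le2\delta\binom l{k+1}2^{k+1}\theta^{2l}\le2\delta(3\theta^2)^l.$$
As $6\theta^2\le1$, we conclude that
$$\alpha(\mu)\le3\delta(6\theta^2)^{k+1}=3\Big(\frac3{32}\Big)^{k+1}\delta\Psi^{2k+2}\le\beta.\qquad\blacksquare$$

## Appendix F: Proof of Proposition 2

(a) Let $q$ be the least even integer greater than $p$, so that $q-2<p<q$. Set
$$t=m^{-1/4},\qquad\delta=\tfrac14m^{-(q-2)/4},\qquad\beta=\delta t^q.$$
For even $r\ge q$, we have $\delta t^r\le\beta$. For even $r$ with $2\le r\le q-2$, we have $\delta t^r\le m^{-r/2}$. Hence $\Psi(m,\beta,\delta)\ge t$.

Theorem 3 provides an algorithm with $\beta(\mathcal L)\le\beta$ and $\mathbb E|G|^p\ge\delta(t/300)^p$. The claim follows because both ratios
$$\frac{\delta t^p}\beta=m^{(q-p)/4},\qquad\frac{\delta t^p}{m^{-p/2}}=\tfrac14m^{(p-q+2)/4}$$
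tend to infinity.

(b) Plant $\nu_{1/2}$ with $D=m^4$, and let $P$ be uniform. By Lemma 1(d) and (12), $|G|\to1/4$ in probability, and $\alpha(\nu_{1/2})\le1$. We have $c(P)=m^{-4}$ and $\mathbb Ec(Q_W)\le1/n+m^{-4}$. Lemma 1(b) and Jensen's inequality therefore give
$$\mathcal J_P\le\frac{\sqrt2}m,\qquad\beta_n(P)\le\sqrt{\frac{2m^2}n+\frac2{m^2}}.$$
This covers the case $n/m^2\to\infty$.

A sample from $Q_W$ can be separated only if no index is drawn twice. By Lemma 1(c),
$$\beta_n(P)\le2\exp\Big(-\frac{m(m-1)}{2n}\Big),$$
which covers the case $n/m^2\to0$. $\blacksquare$
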